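\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Proportional Fair Probing and Scheduling of Independent Heterogeneous Channels with a Loss Bounded Uniformly in the Number of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler that spends a fraction $\beta\le1/2$ of a slot on each channel probe, and then serves one probed user, must decide whom to probe and when to stop. Zhou, Fan and Guo gave a simple scheme that maximizes the sum logarithm throughput when all rates have the same distribution up to scale. This paper removes that assumption. The rates need only be independent across users and i.i.d.\ over slots, with finite positive means. A randomized scheme is constructed whose long-run utility, summed over all $K$ users, is within $O(\beta^{-1}\ln^3\beta^{-1})$ of the optimum. The bound depends neither on $K$ nor on the distributions, and the loss is zero in the homogeneous case. For finitely supported rates the scheme runs in polynomial time. The exponent of $\beta^{-1}$ is best possible: for every fixed $\tau\in(0,1)$, it is NP-hard to approximate the optimal utility within $\beta^{-(1-\tau)}$, and no polynomial-time scheme guarantees that loss after polynomially many slots unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The long-run guarantees are also proved for a version of the scheme that does not know the channel statistics.
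\end{abstract}

\section{Introduction}

Proportional fair (PF) scheduling shares a wireless channel so as to maximize the sum of the logarithms of the users' throughputs \cite{kelly,viswanath}. If the current rates are visible to the scheduler, it suffices to serve the user whose rate is largest relative to its past throughput. This rule is asymptotically optimal under general conditions on the channels \cite{kushner,stolyar}.

The problem changes when each rate must be measured at the cost of a fraction $\beta$ of the slot. Zhou, Fan and Guo \cite{zfg} showed that a probing order based on the means, together with a one-stage look-ahead stopping rule, attains the PF optimum. Their theorem assumes that all rates have one distribution up to scale. This excludes, for example, a cell with both Rayleigh and Rician users. For general distributions the best user to probe next depends on the rates already seen, and the exact dynamic program ranges over subsets of users. Two questions arise: 1) how close to the PF optimum can an efficient scheme come without homogeneity? and 2) must its loss grow with the number $K$ of users?

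Several lines of work bear on these questions. Chaporkar and Proutiere \cite{cp} study the structure of optimal strategies under the same linear overhead. Additive probing costs are treated in \cite{weitzman,guha}, and fairness constraints are added to such search problems in \cite{aminian}. Time-dependent versions of Pandora's box problem admit constant-factor approximations \cite{amanatidis}. The closest algorithmic results concern adaptive probing with a fixed budget, for which Fu, Li and Xu \cite{flx} and Segev and Singla \cite{ss} give $(1-\epsilon)$-approximation schemes. Online learning of probing policies for a scalar reward is studied in \cite{agarwal}.

A per-slot approximation factor $1-\epsilon$, inserted into a gradient scheduler, bounds the utility loss by about $\epsilon K$. A loss independent of $K$ would thus require $\epsilon=O(1/K)$, where approximation schemes of the above kind are no longer polynomial. We prove a different kind of per-slot guarantee. Our rule earns as much as the optimal adaptive rule would earn after the users' rates are scaled down by individual factors, and the \emph{product} of all $K$ factors is bounded below in terms of $\beta$ alone. To our knowledge, this gives the first polynomial-time scheme for general independent channels whose loss is bounded uniformly in $K$. The proof uses three classical ideas: gradient scheduling \cite{stolyar}, approximation of convex functions by few tangents \cite{bronshtein,rote}, and the sampling argument behind $\epsilon$-nets \cite{hw}.

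The paper is arranged as follows.
\begin{itemize}
\item Section II gives the model, in which rates are independent across users and i.i.d.\ over slots.
\item Section III treats known statistics. The main result, Theorem~\ref{th:main}, bounds the loss by $O(\beta^{-1}\ln^3\beta^{-1})$. The loss is zero under homogeneity, which recovers the optimality guarantee of \cite[Theorem 3]{zfg}. For bounded rates, Theorem~\ref{th:finite} gives a finite-time version. Theorem~\ref{th:hard} shows that polynomial-time schemes cannot improve the exponent of $\beta^{-1}$ in that version unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item Section IV proves the same long-run guarantees for unknown statistics. In \cite{zfg}, learning is supported by an informal argument and by simulation.
\end{itemize}

\section{The Network Model}

A controller serves $K\ge2$ saturated users in unit-length slots. The rate of user $k$ in slot $n$ is $R_k(n)\ge0$. Our standing assumption is the following.

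\emph{(A0)} All $R_k(n)$ are independent. For each $k$ they are distributed as a variable $R_k$ with mean $r_k\in(0,\infty)$.

The homogeneous rate assumption of \cite{zfg} is a special case.

\emph{(A1)} In addition, the variables $X_k=R_k/r_k$ are identically distributed.

In each slot the controller probes distinct users one at a time. Its choices may be adaptive and randomized. A probe reveals the current rate and takes a fraction $\beta\in(0,1/2]$ of the slot. (For larger $\beta$ only one probe is useful.) After $J$ probes, one probed user $k$ is served and receives $B_k(n)=(1-J\beta)R_k(n)$. The other entries of $\bm B(n)$ are zero. The throughput and the utility are
\[
\bm T(n)=\frac1n\sum_{l=1}^n\bm B(l),\qquad u(\bm T)=\sum_{k=1}^K\ln T_k .
\]
At most $m=\min(K,\lceil1/\beta\rceil-1)$ probes are useful. Put $d_j=1-j\beta$ and $\rho_j=d_j/d_{j-1}$, so that
\begin{equation}\label{eq:rho}
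1-\beta=\rho_1\ge\rho_2\ge\dots\ge\rho_m>0 .
\end{equation}

The rate region $\mathcal V$ is the closure of the set of vectors $\E\bm B$ produced by one-slot rules. It is compact and convex and contains a positive vector. Hence $u$ has a unique maximizer $\bm T^*$ on $\mathcal V$. Let
\[
u^*=u(\bm T^*),\qquad V(\bm w)=\max_{\bm T\in\mathcal V}\bm w\cdot\bm T .
\]
We write $\vee$ and $\wedge$ for maximum and minimum, and $\circ$ for the entrywise product. Constants in $O(\cdot)$ are absolute.

\section{Probing and Scheduling with Known Heterogeneous Statistics}

\subsection{The Algorithm}

Consider one slot and positive weights $\bm w$. Let $s_k=w_kR_k$ and $\mu_k=\E s_k$, and number the users so that $\mu_1\ge\dots\ge\mu_K$. The reward of the slot is $\bm w\cdot\bm B$.

The exact dynamic program is large because it remembers who has been probed. We avoid this by dividing the slot's decisions into $m$ stages and giving the stages disjoint nonempty sets of candidates $A_1,\dots,A_m$. For $x\ge0$ define
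\begin{equation}\label{eq:Y}
Y_m(x)=x,\qquad
Y_{j-1}(x)=Y_j(x)\vee\rho_j\max_{k\in A_j}\E\,Y_j(x\vee s_k).
\end{equation}
The \emph{staged rule} visits $j=1,\dots,m$, holding the largest value $x$ seen so far, initially $0$. If $Y_{j-1}(x)>Y_j(x)$, it probes a user attaining the maximum in \eqref{eq:Y}. Otherwise it skips the stage, which takes no time. At the end it serves the probed user with the largest $s_k$.

\begin{lemma}\label{le:basic}
Each $Y_j$ is convex, nondecreasing and 1-Lipschitz, and $Y_j(x)\ge x$ with equality for $x\ge\mu_1/\beta$. The expected reward of the staged rule is at least $Y_0(0)$.
\end{lemma}

\begin{IEEEproof}
The properties of $Y_j$ follow by backward induction. For the equality, note that $\rho_j\E(x\vee s_k)\le(1-\beta)(x+\mu_1)\le x$ when $x\ge\mu_1/\beta$.

Suppose that $t\le j-1$ probes precede stage $j$. If the stage is skipped, then $d_tY_j(x)=d_tY_{j-1}(x)$. If user $k$ is probed, then $s_k$ is independent of the past because the sets are disjoint, and \eqref{eq:rho} gives
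\[
d_{t+1}\E\,Y_j(x\vee s_k)\ge d_t\rho_j\E\,Y_j(x\vee s_k)=d_tY_{j-1}(x).
\]
Thus the remaining time multiplied by $Y_j(x)$ is a submartingale. It starts at $Y_0(0)$ and ends at the reward.
\end{IEEEproof}

Algorithm~\ref{alg:sets} chooses the sets. It works backward, so a late stage may take a user that an earlier stage needs. Random labels limit this effect: a user with label $i$ is taken only if it improves the stage by a relative margin $\delta_i$. A user is called \emph{free} if it has a label and belongs to no set yet.

\begin{algorithm}
\caption{Construction of the candidate sets}\label{alg:sets}
$I\leftarrow\lceil\log_2K\rceil$, $\delta_i\leftarrow16^{-i}$, $\eta\leftarrow\beta\mu_m/2$, $Y_m(x)\leftarrow x$\;
Give each user $k>m$ an independent label, equal to $i<I$ with probability $2^{-i}$ and to $I$ otherwise\;
\For{$j=m,\dots,1$}{
 $f_j\leftarrow Y_j-Y_j(0)$, and $Q_{k,j}(y)\leftarrow\E(f_j(s_k)-y)^+$ for all $k$\;
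 $A_j\leftarrow\{j\}$, $h_j\leftarrow\eta\vee Q_{j,j}$\;
 \For{$i=1,\dots,I$}{
  \While{$(1-\delta_i)Q_{k,j}(y)>h_j(y)$ for some $y\in[0,\mu_1/\beta]$ and some free $k$ with label $i$}{
   Fix such a $y$, and let $k$ maximize $Q_{k,j}(y)$ among free users with label $i$\;
   $A_j\leftarrow A_j\cup\{k\}$, $h_j\leftarrow h_j\vee Q_{k,j}$\;
  }
 }
 Compute $Y_{j-1}$ from \eqref{eq:Y}\;
}
\end{algorithm}

For finitely supported distributions with rational data, the running time is polynomial in the input length. Indeed, $m\le K$, each user is taken at most once, and $Y_j$ is needed only at $0$ and at the support points. Each $Q_{k,j}$ is piecewise linear with at most one breakpoint per support point, so the test in the loop compares maxima of polynomially many lines. A common denominator of the values of $Y_j$ gains polynomially many bits per stage.

\begin{theorem}\label{th:slot}
There is an absolute constant $C$ with the following property. Assume (A0), and put
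\begin{equation}\label{eq:Delta}
\Delta=\begin{cases}0,&\text{if (A1) holds},\\ C\,m\ln^3(1/\beta),&\text{otherwise}.\end{cases}
\end{equation}
For every positive $\bm w$ there is $\bm\theta\in(0,1]^K$ with $\sum_k\ln(1/\theta_k)\le\Delta$ such that Algorithm~\ref{alg:sets} gives
\[
\E\,Y_0(0)\ge V(\bm\theta\circ\bm w)\vee\frac{\mu_1}{2},
\]
where the expectation is over the labels.
\end{theorem}

\emph{Proof:} This is proved in Appendix~\ref{app:slot}.

The scheduler, Algorithm~\ref{alg:pf}, applies this construction with the usual PF weights. It never computes $\bm\theta$, and it need not know whether (A1) holds.

\begin{algorithm}
\caption{Staged probing and PF scheduling}\label{alg:pf}
\textbf{Initialization:} choose any $S_k(0)>0$ for $k=1,\dots,K$\;
\For{$n=1,2,\dots$}{
 Run Algorithm~\ref{alg:sets} with $w_k=1/S_k(n-1)$ and fresh labels\;
 Probe and transmit by the staged rule\;
 $\bm S(n)\leftarrow\bm S(n-1)+\bm B(n)$\;
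}
\end{algorithm}

\subsection{On the Near-Optimality of Algorithm~\ref{alg:pf}}

\begin{theorem}\label{th:main}
Assume (A0), and let $\Delta\le C\beta^{-1}\ln^3(1/\beta)$ be given by \eqref{eq:Delta}. Under Algorithm~\ref{alg:pf},
\begin{equation}\label{eq:main}
\liminf_{n\to\infty}u(\bm T(n))\ge u^*-\Delta\quad\text{almost surely}.
\end{equation}
Under any probing and scheduling scheme, $\limsup_n u(\bm T(n))\le u^*$ almost surely.
\end{theorem}

\begin{IEEEproof}
We follow the geometric mean $G(n)=\prod_kS_k(n)^{1/K}$. Let $g=e^{(u^*-\Delta)/K}$, and let $\E_n$ denote expectation given the slots before $n$. With the weights of slot $n$, define
\[
D_n=\frac{G(n-1)}K\,\bm w\cdot\bm B(n),\quad
\alpha_n=\frac{G(n-1)}K\max_kw_kr_k,\quad
Z_n=\max_k\frac{R_k(n)}{r_k}.
\]
The $Z_n$ are i.i.d.\ and integrable, and $D_n\le\alpha_nZ_n$. For the vector $\bm\theta$ of Theorem~\ref{th:slot}, the AM--GM inequality gives
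\[
\frac{G(n-1)}KV(\bm\theta\circ\bm w)\ge\frac{G(n-1)}K\sum_k\frac{\theta_kT_k^*}{S_k(n-1)}
\ge\prod_k(\theta_kT_k^*)^{1/K}\ge g .
\]
Lemma~\ref{le:basic} and Theorem~\ref{th:slot} therefore yield
\begin{equation}\label{eq:drift}
\E_nD_n\ge g\vee(\alpha_n/2).
\end{equation}
It follows that $D_n'=(1\wedge 2g/\alpha_n)D_n$ satisfies $\E_nD_n'\ge g$ and $D_n'\le2gZ_n$. Fix $M\ge1$, and put $L=2gM$ and $\bar D_n=D_n'\wedge L$. Then
\begin{equation}\label{eq:trunc}
0\le\bar D_n\le D_n\wedge L,\qquad \E_n\bar D_n\ge g-2g\,\E(Z_1-M)^+ .
\end{equation}
Only one user is served, and $\ln(1+t)\ge t/(1+t)$. Hence
\[
\ln\frac{G(n)}{G(n-1)}=\frac1K\ln\Big(1+\frac{KD_n}{G(n-1)}\Big)\ge\frac{\bar D_n}{G(n-1)+KL}.
\]
Multiply by $G(n-1)+KL$, use $a\ln(a'/a)\le a'-a$, and sum over the slots. This gives the pathwise bound
\begin{equation}\label{eq:path}
\sum_{l=1}^n\bar D_l\le G(n)+KL\ln\frac{G(n)}{G(0)} .
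\end{equation}
By the strong law, $\limsup_nS_k(n)/n\le r_k$, so the last term is $o(n)$. Apply the strong law for bounded martingale differences to \eqref{eq:trunc} and \eqref{eq:path}, and let $M\to\infty$ through the integers. We obtain $\liminf_nG(n)/n\ge g$. As the ratios $S_k(n)/n$ are bounded above, each of them is also bounded away from zero. Thus $u(\bm T(n))-u(\bm S(n)/n)\to0$, which proves \eqref{eq:main}.

For the converse, put $w_k^*=1/T_k^*$. First-order optimality of $\bm T^*$ gives $V(\bm w^*)=K$. Under any scheme, $\bm w^*\cdot\bm B(n)$ therefore has conditional mean at most $K$, and it is bounded by $cZ_n$ for a constant $c$. Truncate it at $M$, bound the excess by $(cZ_n-M)^+$, and apply the two strong laws. Letting $M\to\infty$ gives
\begin{equation}\label{eq:conv}
\limsup_{n\to\infty}\sum_kT_k(n)/T_k^*\le K .
\end{equation}
The claim follows from $\ln z\le z-1$.
\end{IEEEproof}

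The geometric mean of the throughputs is thus asymptotically within a factor $1-O(\ln^3(1/\beta)/(\beta K))$ of its optimum. We have not optimized $C$, and the bound is informative when $\beta K$ is large compared with $\ln^3(1/\beta)$. The theorem also controls individual users.

\begin{corollary}\label{co:users}
Assume (A0) and let $0<\epsilon\le1$. Almost surely, for all large $n$, Algorithm~\ref{alg:pf} gives $|T_k(n)/T_k^*-1|\le\epsilon$ for all but at most $4\Delta/\epsilon^2$ users. Under (A1), $\bm T(n)\to\bm T^*$ almost surely.
\end{corollary}

\begin{IEEEproof}
Let $\varphi(z)=z-1-\ln z\ge0$. By \eqref{eq:main} and \eqref{eq:conv}, $\limsup_n\sum_k\varphi(T_k(n)/T_k^*)\le\Delta$. Moreover $\varphi(z)\ge\epsilon^2/4$ when $|z-1|\ge\epsilon$.
\end{IEEEproof}

\subsection{A Finite-Time Guarantee}

Over a finite horizon, a user who has not been served would make the utility $-\infty$. We therefore credit each user with one slot of its mean rate.

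\begin{theorem}\label{th:finite}
Assume (A0) and $R_k\le Mr_k$ for all $k$. Run Algorithm~\ref{alg:pf} with $\bm S(0)=\bm r$. There is an absolute constant $C'$ such that, for $0<\epsilon<1$ and each $n\ge C'K^2M^2\ln(KM/\epsilon)$,
\[
\Pr\{u(\bm T(n)+\bm r/n)\ge u^*-\Delta-1\}\ge1-\epsilon .
\]
\end{theorem}

\begin{IEEEproof}
Now \eqref{eq:trunc} gives $\E_n\bar D_n\ge g$, and $G(n)/G(0)\le1+nM$. By \eqref{eq:path} and the Azuma--Hoeffding inequality, with probability at least $1-\epsilon$,
\[
\frac{G(n)}{ng}\ge1-M\sqrt{\frac{2\ln(1/\epsilon)}n}-\frac{2KM\ln(1+nM)}n .
\]
For the stated $n$ the right side is at least $1-1/(2K)\ge e^{-1/K}$. Finally, $u(\bm T(n)+\bm r/n)=K\ln(G(n)/n)$.
\end{IEEEproof}

\subsection{The Limit of Polynomial-Time Schemes}

The nearly linear dependence on $1/\beta$ is unavoidable for efficient schemes, under a standard complexity assumption.

\begin{theorem}\label{th:hard}
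Fix $\tau\in(0,1)$. Consider instances of (A0) with explicitly listed finite rational distributions, $K=3/(2\beta)$, and $R_k\le K^2r_k$.
\begin{enumerate}
\item[(a)] It is NP-hard to compute $u^*$ within additive error $\beta^{-(1-\tau)}$.
\item[(b)] Suppose that a randomized scheme runs $n$ slots in time polynomial in $n$ and the input length. Suppose also that, on all these instances,
\[
\Pr\{u(\bm T(n)+\bm r/n)\ge u^*-\beta^{-(1-\tau)}\}\ge2/3
\]
for each $n$ exceeding a fixed polynomial in the input length. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

\emph{Proof:} This is proved in Appendix~\ref{app:hard}.

Theorem~\ref{th:finite} applies to these instances with $M=K^2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the two theorems therefore determine the best exponent of $1/\beta$ in a loss bound that holds for all $K$ and is reached in polynomial time. That exponent is $1$.

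\section{Probing and Scheduling with Learned Statistics}

Suppose now that the distributions are unknown. We change Algorithm~\ref{alg:pf} in two ways. In slot $n=l^2$, $l=1,2,\dots$, it probes and serves only user $1+(l\bmod K)$. In every other slot, it replaces the distribution function $F_k$ of $R_k$ by the empirical distribution function $\hat F_k$ of the probed rates of user $k$. One dummy sample equal to $1$ is included, so that all empirical means are positive. Empirical distributions have finite support, so the work per slot is polynomial in the size of the stored data.

\begin{theorem}\label{th:learn}
Assume (A0). The modified algorithm satisfies \eqref{eq:main} and Corollary~\ref{co:users} with the same $\Delta$. In particular, under (A1) its throughput converges to $\bm T^*$ almost surely.
\end{theorem}

\begin{IEEEproof}
Each user is probed infinitely often, and the decision to probe it is independent of its current rate. Its samples are therefore i.i.d.\ with distribution $F_k$. Almost surely, $1-\hat F_k$ converges pointwise to $1-F_k$, and its integral converges to $r_k$. By Scheff\'e's lemma, the error at the start of slot $n$ satisfies
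\[
e_n=\max_k\frac1{r_k}\int_0^\infty|\hat F_k(x)-F_k(x)|\,dx\to0\quad\text{almost surely}.
\]

Call two distributions $\epsilon$-close if the expectations of every 1-Lipschitz function differ by at most $\epsilon$. In a slot whose index is not a square, the true and empirical distributions of each $s_k$ are $\epsilon$-close with $\epsilon=e_n\max_kw_kr_k$. Mark empirical quantities by hats. The submartingale argument of Lemma~\ref{le:basic} loses at most $\epsilon$ per stage, so the true expected reward is at least $\E\hat Y_0(0)-m\epsilon$.

The recursion \eqref{eq:Y} with fixed sets and the exact recursion \eqref{eq:DP} below both have 1-Lipschitz solutions. By induction, their values change by at most $m\epsilon$ when the distributions are replaced by $\epsilon$-close ones. Theorem~\ref{th:slot}, applied to the empirical distributions, thus gives
\[
\E\hat Y_0(0)\ge\Big(V(\bm\theta\circ\bm w)\vee\tfrac12\max_kw_kr_k\Big)-m\epsilon,
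\]
where $\sum_k\ln(1/\theta_k)\le Cm\ln^3(1/\beta)$.

Under (A1) an extra step is needed, since the empirical distributions are not homogeneous. The distribution of $\hat\mu_kX_k$ is $\epsilon$-close to the true distribution of $s_k$, and hence $2\epsilon$-close to the empirical one. These variables are stochastically ordered in the order used by the algorithm. Since $j\in A_j$, Lemma~\ref{le:order} of Appendix~\ref{app:slot}, applied to them, gives $\hat Y_0(0)\ge V(\bm w)-3m\epsilon$.

In both cases \eqref{eq:drift} holds with an error of at most $4m\alpha_ne_n$. Hence the mean bound in \eqref{eq:trunc} holds with an error of at most $8mge_n\to0$. Put $\bar D_n=0$ in the square slots, which have density zero. The rest of the proofs of Theorem~\ref{th:main} and Corollary~\ref{co:users} is unchanged.
\end{IEEEproof}

\section{Conclusion}

For independent channels that are i.i.d.\ over slots and have finite positive means, PF scheduling with costly probes can be carried out with a total utility loss of $O(\beta^{-1}\ln^3\beta^{-1})$, however many users there are. The scheme is exact for homogeneous users, can learn the statistics, and takes polynomial time for finitely supported rates. The hardness result matches the exponent of $\beta^{-1}$, using instances with $K=3/(2\beta)$. It remains open whether the logarithmic factors are needed, and whether an efficient scheme can make the loss decrease once $K$ is much larger than $1/\beta$.

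\appendices

\section{Proof of Theorem~\ref{th:slot}}\label{app:slot}

The algorithm commutes with a common rescaling of the weights, so take $\mu_1=1$. Put $b=1/\beta$. Since $1\in A_1$, we always have $Y_0(0)\ge\rho_1\E s_1=d_1\ge1/2$. It remains to compare $Y_0(0)$ with $V$.

Subsections A--C prove the bound with $\Delta=Cm\ln^3(1/\beta)$ for all distributions, and Subsection D treats (A1).

For the general bound, first suppose that $\mu_m<\beta$. Take $\theta_k=\beta$ for $k<m$ and $\theta_k=1$ otherwise. Each $\theta_ks_k$ has mean at most $\beta$. Bounding the largest probed value by the sum of the probed values gives $V(\bm\theta\circ\bm w)\le d_1m\beta\le Y_0(0)$. Also $\sum_k\ln(1/\theta_k)\le m\ln(1/\beta)$, which suffices.

In Subsections A--C we may therefore assume $\mu_m\ge\beta$, so that $\eta\ge\beta^2/2$. Unless stated otherwise, $h_j$ denotes its final value.

\subsection{Admissible Scalings}

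By Lemma~\ref{le:basic}, $f_j$ is convex and $0\le f_j(x)\le x$. Thus $Q_{k,j}$ and $h_j$ are convex, nonincreasing, 1-Lipschitz and at most $1$ on $[0,b]$. Convexity also gives $f_j(\theta s)\le\theta f_j(s)$ for $0\le\theta\le1$, and so
\begin{equation}\label{eq:scale}
(f_j(\theta s)-y)^+\le\theta\,(f_j(s)-y)^+\qquad(y\ge0).
\end{equation}
Call $\theta\in(0,1]$ \emph{admissible} for user $k$ if
\[
\E(f_j(\theta s_k)-y)^+\le h_j(y)\quad\text{for all }1\le j\le m\text{ and }y\in[0,b].
\]
By \eqref{eq:scale}, $\beta^2/2$ is admissible for every user.

\begin{lemma}\label{le:super}
If $\theta_k$ is admissible for each user $k$, then $V(\bm\theta\circ\bm w)\le Y_0(0)$.
\end{lemma}

\begin{IEEEproof}
We claim that for all $j$, $k$ and $x$,
\begin{equation}\label{eq:super}
\rho_j\E\,Y_j(x\vee\theta_ks_k)\le Y_{j-1}(x).
\end{equation}
For $x\ge b$, the left side is at most $(1-\beta)(x+1)\le x$. For $x<b$, put $y=f_j(x)\in[0,b]$. By admissibility, the left side is at most $\rho_j(Y_j(x)+h_j(y))$.

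If $h_j(y)=Q_{l,j}(y)$ for some $l\in A_j$, this equals $\rho_j\E Y_j(x\vee s_l)\le Y_{j-1}(x)$. Otherwise $h_j(y)=\eta>Q_{j,j}(y)\ge\mu_m-Y_j(x)$. Then $Y_j(x)\ge\mu_m/2$, so $\eta\le\beta Y_j(x)$. The left side is now at most $(1-\beta)(1+\beta)Y_j(x)\le Y_{j-1}(x)$.

Consider any rule for the scaled values, and let $x_j$ be its best value after $j$ probes. By \eqref{eq:super}, $d_jY_j(x_j)$ is a supermartingale. It dominates the reward $d_jx_j$, so optional stopping proves the lemma.
\end{IEEEproof}

\subsection{Counting Candidates and Approximations}

Let $\mathcal C$ be the class of convex, monotone, 1-Lipschitz functions from $[0,b]$ to $[\beta^2/2,\,2/\beta]$. The next lemma is a relative-error form of standard facts \cite{bronshtein,rote}.

\begin{lemma}\label{le:convex}
Let $0<\delta\le1/16$ and $\lambda=\ln(1/(\beta\delta))$.
\begin{enumerate}
\item[(a)] For each $F\in\mathcal C$, the interval $[0,b]$ can be cut into $O(\delta^{-1/2}\lambda)$ closed pieces with the following property. Any supporting line of $F$ at an interior point of a piece is at least $(1-\delta)F$ on that piece.
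\item[(b)] There is a finite class $\mathcal F_\delta$, depending only on $\beta$ and $\delta$, with $\ln|\mathcal F_\delta|=O(\delta^{-1/2}\lambda^2)$, such that each $F\in\mathcal C$ has an approximation $\tilde F\in\mathcal F_\delta$ with $(1-2\delta)F\le\tilde F\le F$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Let $\sigma$ be the absolute value of the right derivative of $F$. Both $F$ and $\sigma$ are monotone. For $t=0,1,\dots$, cut where $F$ crosses $(\beta^2/2)(1+\sqrt\delta)^t$ and where $\sigma$ crosses $(\delta\beta^3/2)(1+\sqrt\delta)^t$. This makes $O(\delta^{-1/2}\lambda)$ cuts.

On a piece of length $\ell$, the error of a supporting line is at most $(\sup\sigma-\inf\sigma)\ell$, with the extrema taken over the interior. If $\sup\sigma\le\delta\beta^3/2$, this is at most $\delta\beta^2/2\le\delta\min F$. Otherwise it is at most
\[
\sqrt\delta\,\ell\inf\sigma\le\sqrt\delta\,(\max F-\min F)\le\delta\min F .
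\]

(b) Take one supporting line for each piece. Round its slope and intercept down to multiples of $\delta\beta^3/4$. This lowers the line by at most $\delta\beta^2/2\le\delta F$ on $[0,b]$. Let $\tilde F$ be the maximum of the rounded lines. Their coefficients are $O(1/\beta)$, so each line has $e^{O(\lambda)}$ possible values.
\end{IEEEproof}

For $\delta=\delta_i$ we have $\delta^{-1/2}=4^i$ and $\lambda\le5i\ln(1/\beta)$.

\begin{lemma}\label{le:count}
Algorithm~\ref{alg:sets} takes at most $a_i=O(m\,4^i\,i\ln(1/\beta))$ users with label $i$, where $a_i$ does not depend on the labels.
\end{lemma}

\begin{IEEEproof}
Fix $j$. Let $F\in\mathcal C$ be the maximum of $\eta$ and the functions $Q_{k,j}$ of those users with label $i$ that are free when the loop for $(j,i)$ starts.

Suppose that $k$ is taken at the point $y$. At that moment $h_j(y)<Q_{k,j}(y)$, and $h_j$ dominates both $\eta$ and the functions of the users taken earlier in the loop. Hence $Q_{k,j}(y)=F(y)$. As $Q_{k,j}\le F$, a supporting line of $Q_{k,j}$ at $y$ also supports $F$.

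If $y$ is interior to a piece from Lemma~\ref{le:convex}(a), then $h_j\ge(1-\delta_i)F$ on that piece from now on, and no further user is taken there. Each endpoint is likewise used at most once. Summing over $j$ gives the bound.
\end{IEEEproof}

\subsection{The Sampling Argument}

Lemma~\ref{le:count} says that few users with label $i$ can improve any stage by a margin $\delta_i$. We now extend this conclusion to users of all labels. The functions $f_j$ and $h_j$ depend on the labels, so we use a union bound over their approximations.

Fix $i$ and write $\delta=\delta_i$. A \emph{test} is a sequence $(\tilde F_j,\tilde h_j)_{j=1}^m$ of pairs from $\mathcal F_\delta$. Put
\[
\tilde f_j(x)=\tilde F_j(x\wedge b)-\beta^2/2+(x-b)^+ .
\]
The test \emph{flags} user $k>m$ if
\[
(1-3\delta)\,\E(\tilde f_j(s_k)-y)^+>\tilde h_j(y)\quad\text{for some }j\text{ and some }y\in[0,b].
\]
There are $N_i=|\mathcal F_\delta|^{2m}$ tests. The set flagged by a fixed test does not depend on the labels.

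After the algorithm has run, use Lemma~\ref{le:convex}(b) to choose the test in which $\tilde F_j$ approximates $f_j+\beta^2/2$ and $\tilde h_j$ approximates $h_j$. Let $U_i$ be the set that this test flags. Since $f_j$ has slope $1$ beyond $b$,
\begin{equation}\label{eq:sandwich}
(1-2\delta)f_j-\delta\beta^2\le\tilde f_j\le f_j\quad\text{on }[0,\infty).
\end{equation}

\begin{lemma}\label{le:net}
If $k>m$ and $k\notin U_i$, then $1-7\delta_i$ is admissible for $k$. Moreover,
\[
\E|U_i|=O\big(m\,8^i\,i^2\ln^2(1/\beta)\big).
\]
\end{lemma}

\begin{IEEEproof}
By convexity and \eqref{eq:sandwich}, $f_j((1-2\delta)s)\le\tilde f_j(s)+\delta\beta^2$. Also $\delta\beta^2\le2\delta h_j$. For an unflagged user, therefore,
\[
\E\big(f_j((1-2\delta)s_k)-y\big)^+\le\Big(\frac1{1-3\delta}+2\delta\Big)h_j(y)\le\frac{h_j(y)}{1-5\delta}.
\]
By \eqref{eq:scale}, $(1-5\delta)(1-2\delta)$ is admissible, and so is the smaller number $1-7\delta$.

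Next, let $k$ have label $i$ and be free at the end. The stopping condition of the loop gives $(1-\delta)Q_{k,j}\le h_j$ on $[0,b]$ for every $j$. Hence
\[
(1-3\delta)\,\E(\tilde f_j(s_k)-y)^+\le(1-2\delta)(1-\delta)Q_{k,j}(y)\le\tilde h_j(y),
\]
and $k\notin U_i$. By Lemma~\ref{le:count}, at most $a_i$ members of $U_i$ have label $i$.

Each user $k>m$ receives label $i$ with probability at least $p=2^{-i}$. Suppose that a fixed test flags at least $t\ge2a_i/p$ users. By the Chernoff bound, the probability that at most $a_i$ of them have label $i$ is at most $e^{-pt/8}$. A union bound over the tests gives $\Pr\{|U_i|\ge t\}\le N_ie^{-pt/8}$ for these $t$. Integrating,
\[
\E|U_i|\le(2a_i+8\ln N_i+8)/p .
\]
Lemmas~\ref{le:convex} and \ref{le:count} now give the stated bound.
\end{IEEEproof}

Define a random vector $\bm\Theta$ as follows. If $k\le m$ or $k\in U_1$, let $\Theta_k=\beta^2/2$. Otherwise let $\Theta_k=1-7\delta_i$, where $i\le I$ is the largest index with $k\notin U_1\cup\dots\cup U_i$. In the latter case either $k\in U_{i+1}$ or $i=I$. Every $\Theta_k$ is admissible. Since $-\ln(1-7\delta_i)\le13\delta_i$ and $K\delta_I\le1$,
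\begin{align*}
\E\sum_k\ln\frac1{\Theta_k}
&\le(m+\E|U_1|)\ln\frac2{\beta^2}+13\sum_{i=2}^I\delta_{i-1}\E|U_i|+13\\
&=O\Big(m\ln^3\frac1\beta\Big)+O\Big(m\ln^2\frac1\beta\Big)\sum_{i\ge2}i^22^{-i}
\le Cm\ln^3\frac1\beta .
\end{align*}
Take $\bm\theta=\E\bm\Theta$. By Jensen's inequality, $\sum_k\ln(1/\theta_k)$ obeys the same bound. By Lemma~\ref{le:super} and the convexity of $V$,
\[
\E Y_0(0)\ge\E V(\bm\Theta\circ\bm w)\ge V(\bm\theta\circ\bm w).
\]

\subsection{The Homogeneous Case}

Under (A1), $s_1,\dots,s_K$ decrease in the usual stochastic order. Probing in this order is the rule of \cite{zfg}; see also \cite{cp}. For completeness we prove its optimality in the form needed here. Enlarging the sets $A_j$ can only increase $Y_0$, and Algorithm~\ref{alg:sets} has $j\in A_j$. The next lemma therefore gives Theorem~\ref{th:slot} with $\bm\theta=(1,\dots,1)$.

\begin{lemma}\label{le:order}
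If $s_1,\dots,s_K$ are independent and stochastically decreasing, then \eqref{eq:Y} with $A_j=\{j\}$ gives $Y_0(0)\ge V(\bm w)$.
\end{lemma}

\begin{IEEEproof}
Consider \eqref{eq:Y} with singleton sets, viewed as a list of users. Suppose that stages $j$ and $j+1$ hold users $l$ and $k$, where $k<l$. Put $z=Y_{j+1}(x)$. For $a\in\{k,l\}$ put $W_a=Y_{j+1}(s_a)$ and $\psi_a(z)=(z-\rho_{j+1}\E(z\vee W_a))^+$. Then $Y_{j-1}(x)$ is the largest of
\[
z,\qquad\rho_{j+1}\E(z\vee W_k),\qquad
\rho_j\rho_{j+1}\E(z\vee W_k\vee W_l)+\rho_j\E\psi_k(z\vee W_l).
\]
The functions $\psi_a$ are nondecreasing, $\psi_l\ge\psi_k$, and $W_k$ stochastically dominates $W_l$. Exchanging $k$ and $l$ therefore does not decrease the third term. After the exchange that term is also at least $\rho_j\E(z\vee W_k)$, which is at least the old second term by \eqref{eq:rho}. Thus sorting a list does not decrease its value. Neither does replacing a user by a stochastically larger one.

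Let $d_jV_j(x,S)$ be the optimal expected reward after $j$ probes, with best value $x$ and unprobed set $S$. Then $V_m(x,S)=x$ and
\begin{equation}\label{eq:DP}
V_{j-1}(x,S)=x\vee\rho_j\max_{l\in S}\E V_j(x\vee s_l,S\setminus\{l\}).
\end{equation}
We claim that $V_j(\cdot,S)$ is at most the value of the sorted list of the first $m-j$ users of $S$. This holds for $j=m$. If it holds for $j$, then $V_{j-1}(x,S)$ is at most the value of a list consisting of some $l$ followed by the first $m-j$ users of $S\setminus\{l\}$. Sorting and replacing as above proves it for $j-1$. The case $j=0$ is the lemma.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

We use Dailey's theorem that deciding 3-colorability of 4-regular graphs is NP-complete \cite{dailey}. Auxiliary symbols in this appendix are local to it.

\subsection{The Instance}

Take ten disjoint copies of a 4-regular graph, and let $\Gamma$ be their Cartesian product with a triangle. Its vertices are the pairs $(v,c)$ with $c\in\mathbb Z_3$. Two pairs are adjacent if they share $v$, or if they share $c$ and their first entries are adjacent. The graph $\Gamma$ is 6-regular. Number its vertices $1,\dots,N$, and let $(e_{il})$ be its adjacency matrix. There are two cases.
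\begin{itemize}
\item If the input is 3-colorable, the three cyclic shifts of a coloring partition $\Gamma$ into three independent classes of size $N/3$.
\item If it is not, every independent set of $\Gamma$ has size at most $N/3-10$, since it is a proper partial coloring of the ten copies.
\end{itemize}
We may assume that $N$ is large, and $o(\cdot)$ refers to $N\to\infty$. Create $q=N^{\lceil55/\tau\rceil}$ users of each type $i=1,\dots,N$, and set
\begin{gather*}
K=Nq,\qquad P=1/\beta=2K/3,\qquad \ell=q\beta=3/(2N),\qquad H=N^{55},\\
\epsilon=N^{-2},\qquad\lambda=N^{-9},\qquad\xi=N^{-16},\qquad
\kappa=2\epsilon\lambda^2\ell^2=\tfrac92N^{-22}.
\end{gather*}
Define $c_i(2l)=\epsilon\bm1\{i=l\}-e_{il}$ for $1\le l\le N$, and $c_i=0$ at all other integers. For $1\le a\le2N+1$, let $\bar\nu(a)=2$ if $a$ is odd and $\bar\nu(a)=2\epsilon$ if $a$ is even. Put
\[
\nu_i(a)=\bar\nu(a)+c_i(a-1)-2c_i(a)+c_i(a+1).
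\]
These numbers are nonnegative, and
\begin{equation}\label{eq:even}
\nu_i(2l)=2e_{il}+2\epsilon\bm1\{i\ne l\}.
\end{equation}
For $a\ge0$ let $\bar g(a)=\sum_{a'}\bar\nu(a')(a'-a)^+=O(N^2)$. Summation by parts gives
\begin{equation}\label{eq:gain}
\sum_{a'}\nu_i(a')(a'-a)^+=\bar g(a)+c_i(a).
\end{equation}
It also shows that the following two sums do not depend on $i$:
\[
\Lambda=\sum_a\nu_i(a)=\sum_a\bar\nu(a)\le3N,\qquad
\Lambda'=\sum_a\nu_i(a)\bar g(a)=\sum_a\bar\nu(a)\bar g(a)+2\epsilon(\epsilon-6).
\]

A user of type $i$ has \emph{level} $a\ge1$ with probability $\lambda\beta\nu_i(a)$, and level $0$ otherwise. Independently, it has a \emph{peak} with probability $\beta/H$. Its rate is $H$ at a peak and $x(a)$ otherwise, where $x(a)$ is $\xi\sqrt{2a}$ rounded down to a multiple of $\beta^2$. The values $x(a)$ are distinct and at most $\zeta=\xi\sqrt{4N+2}$. The instance has polynomial size, $\beta\le r_k\le2\beta$, and $R_k\le H\le K^2r_k$.

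\subsection{The Largest Level}

Consider first a strategy that observes the levels of exactly $P$ distinct users, chosen adaptively. Let $a_t$ be the largest level among the first $t$.

Fix a deterministic strategy. Let $i_1,\dots,i_P$ be the types that it probes when it sees only zeros. Let $z_l(t)$ be the fraction of type $l$ still unprobed after $t$ steps of this path. Let $\Sigma(t,l)$ be the sum of $c_i(2l)$ over the probes after step $t$, where $i$ is the type probed, on the path where step $t$ shows $2l$ and all other steps show $0$.

By \eqref{eq:gain}, probing type $i$ when the maximum is $a$ raises it by $\lambda\beta(\bar g(a)+c_i(a))$ in expectation. Each probe shows a nonzero level with probability $p=\lambda\beta\Lambda$, whatever the type. Histories with two or more nonzero levels have probability $O(\lambda^2N^2)$, so they contribute $O(\lambda^3N^4)=o(\kappa)$ to $\E a_P$. On the other histories, the terms with $\bar g$ sum to
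\[
C_0=\lambda\beta\sum_{t=1}^P\big[(1-p)^{t-1}\bar g(0)+(t-1)(1-p)^{t-2}\lambda\beta\Lambda'\big].
\]
This number does not depend on the strategy and is computable in polynomial time. In the terms with $c_i$, replacing the powers of $1-p$ by $1$ costs $O(\lambda^3N^2)$. Hence, uniformly over strategies,
\begin{equation}\label{eq:expand}
\E a_P=C_0+\lambda^2\beta^2\sum_{t=1}^P\sum_{l=1}^N\nu_{i_t}(2l)\,\Sigma(t,l)+o(\kappa).
\end{equation}
Let $\Psi(t)=\sum_{i<l}e_{il}z_i(t)z_l(t)$, so that $\Psi(0)=3N$. Step $t$ lowers only $z_{i_t}$, by $1/q$. Therefore
\begin{equation}\label{eq:tele}
\sum_{t=1}^{t'}\sum_le_{i_tl}z_l(t)=q\,(3N-\Psi(t')).
\end{equation}

\emph{The non-colorable case.} Choose each vertex $l$ independently with probability $z_l(P)$, and delete one end of each chosen edge. The result is an independent set of expected size at least $N/3-\Psi(P)$. Thus $\Psi(P)\ge10$. Also $\Sigma(t,l)\le\epsilon qz_l(t)$ and $\epsilon PN\le q$. By \eqref{eq:even}, \eqref{eq:expand} and \eqref{eq:tele}, every strategy has
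\begin{equation}\label{eq:no}
\E a_P\le C_0+\kappa(3N-9)+o(\kappa).
\end{equation}
This extends to randomized strategies by averaging.

\emph{The colorable case.} A \emph{block strategy} omits one of the three classes and probes the other types in a fixed order, in blocks of $q$ users. If its first nonzero level is odd, it keeps to this order. If that level is $2l$, it next probes the remaining users of type $l$, and then only types not adjacent to $l$. Enough such users exist because $K-P\ge6q$.

Here $\Sigma(t,l)=\epsilon\min(qz_l(t),P-t)\ge0$, which equals $\epsilon qz_l(t)$ for $t\le P-q$. At step $P-q$ only an independent class and one more type remain, so $\Psi(P-q)\le6$. Every block strategy thus has
\begin{equation}\label{eq:yes}
\E a_P\ge C_0+\kappa(3N-6)-o(\kappa).
\end{equation}

\subsection{The Sum Throughput}

Put $v=\frac12+\xi^2(C_0+\kappa(3N-8))$, so that $1/2\le v\le1$. For $J\le P$,
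\begin{equation}\label{eq:riemann}
\frac{1-d_J^2}2-\frac\beta2\le\sum_{t=1}^J\beta d_t\le\frac{1-d_J^2}2 .
\end{equation}
Consider any one-slot rule, and let $J$ be its number of probes. It delivers at most $d_Jx(a_J)$ plus the sum of $d_tH$ over the steps $t\le J$ that show a peak. Its expected sum throughput is therefore at most
\[
\E\Big[\frac{1-d_J^2}2+d_Jx(a_J)\Big]\le\frac12+\frac12\E\,x(a_J)^2\le\frac12+\xi^2\E a_J .
\]
The peaks are independent of the levels, so the rule extends to a randomized level strategy with $P$ probes. By \eqref{eq:no}, in the non-colorable case every rule has sum throughput at most $v$. The AM--GM inequality then gives
\begin{equation}\label{eq:uno}
u^*\le U:=K\ln(v/K).
\end{equation}

In the colorable case, turn each block strategy into a \emph{block rule} as follows. Probe according to the strategy, and transmit at once if a peak appears. Otherwise, after $P'=\lfloor(1-\zeta)P\rfloor$ probes, set $x=x(a_{P'})$. Continue up to step $J=\lfloor(1-x)P\rfloor$, still transmitting at any peak, and then serve the best user.

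We have $|d_J-x|\le\beta$. Given the levels, the probability of no peak in $P$ probes is at least $1-1/H$. By \eqref{eq:riemann}, the sum throughput is at least
\[
\Big(1-\frac1H\Big)\E\Big[\frac{1-\beta-d_J^2}2+d_Jx\Big]\ge\frac12+\xi^2\E a_{P'}-O(\beta+1/H).
\]
Here $\beta+1/H=o(\xi^2\kappa)$. By \eqref{eq:gain}, $\E(a_P-a_{P'})=O((\zeta+\beta)\lambda N^2)=o(\kappa)$. By \eqref{eq:yes}, every block rule has sum throughput at least $v+\xi^2\kappa$.

\subsection{Sharing the Throughput Equally}

We show that some mixture of block rules gives all types the same throughput. Let $\bm b\in\mathbb R^N$ list the throughputs of the types under a block rule. Let $b_i^0$ be the integral of $1-t$ over the time interval of the block of type $i$, with $b_i^0=0$ for omitted types. With probability at least $1-\lambda\Lambda$, all $P$ levels along the planned order are zero. Hence
\begin{equation}\label{eq:ideal}
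\|\bm b-\bm b^0\|_1=O(\lambda N+\beta+1/H)=o(\ell^2).
\end{equation}

Suppose that no mixture has equal coordinates. By separation, there is $\bm y\ne\bm0$ with $\sum_iy_i=0$ and $\bm y\cdot\bm b<0$ for every block rule. Let $y_i$ and $y_{i'}$ be its largest and smallest entries, so that $y_i-y_{i'}\ge\|\bm y\|_\infty$.

Choose the omitted class and the order uniformly at random. Then $\E\bm b^0$ has equal coordinates, so $\E\,\bm y\cdot\bm b^0=0$. With probability at least $1/6$, both $i$ and $i'$ are present and $i'$ comes first. Exchange them in that event. This raises $\bm y\cdot\bm b^0$ by at least $\ell^2\|\bm y\|_\infty$. Some block rule therefore has $\bm y\cdot\bm b^0\ge\ell^2\|\bm y\|_\infty/6$. By \eqref{eq:ideal} it has $\bm y\cdot\bm b>0$, a contradiction.

Take a mixture with equal coordinates, and permute the users within each type uniformly at random. Every user then receives at least $(v+\xi^2\kappa)/K$. Since $\xi^2\kappa=\frac92N^{-54}$ and $K^\tau\ge N^{55}$, the colorable case has
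\begin{equation}\label{eq:uyes}
u^*\ge U+K\ln(1+\xi^2\kappa)\ge U+4KN^{-54}\ge U+4N\beta^{-(1-\tau)} .
\end{equation}
The number $U$ can be computed within error $1$ in polynomial time. Thus \eqref{eq:uno} and \eqref{eq:uyes} prove (a).

For (b), simulate the scheme for a sufficiently large polynomial number $n\ge K^5$ of slots. In the colorable case, $u(\bm T(n)+\bm r/n)\ge U+3$ with probability at least $2/3$. In the non-colorable case, the data delivered in each slot lies in $[0,H]$ and has conditional mean at most $v$. Also $H\le K$ and $\sum_kr_k\le3$. By the Azuma--Hoeffding inequality, with probability $1-o(1)$,
\[
\sum_k\big(T_k(n)+r_k/n\big)\le v(1+1/K),
\]
and then $u(\bm T(n)+\bm r/n)\le U+1$. The simulation therefore decides 3-colorability with bounded error in polynomial time. \hfill$\blacksquare$

\end{document}
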